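# Wait or Compute? The Exact Price of Outdated Local Updates in Federated Learning Over a TDMA Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous federated learning (FL) over a time-division multiple access (TDMA) channel, a device has almost a whole frame between two transmissions. It can spend that time on more local steps, or wait and start from a fresher broadcast. We determine which is better for heterogeneous, smooth, strongly convex losses with exact gradients. For every number of groups $G$, staleness $1\le d\le G-1$, number of local steps $H$ and condition number $\kappa$, the minimax linear convergence rate is the root of an explicit equation. An algorithm that predicts the reports still in transit approaches this rate arbitrarily closely, and no randomized protocol exceeds it. For large $G$ and $\kappa$, one gradient computed after waiting beats any amount of local training without waiting, provided that a gradient takes less than 59% of a frame. The advantage approaches a factor $1+\sqrt3$. We also find the best division of a frame between waiting and computing.

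## I. Introduction

When many devices share a narrow wireless channel, they must report to the server in turn. Song and Hong [1] divide the devices into $G$ TDMA groups, so that some compute while others transmit. The resulting updates are $G-1$ rounds old. They then propose an *intentional delay*: a device idles for $\alpha$ rounds before receiving the model, which lowers the staleness to $d=G-1-\alpha$.

In [1] the amount of local training is fixed, so waiting is free. However, the idle rounds could be used for further local steps. This raises the question of whether freshness is worth more than computation when each is used as well as possible.

Several neighboring problems are understood. For one strongly convex function, triple momentum [2] has convergence factor $1-1/\sqrt\kappa$, which Drori and Taylor [3] proved optimal. With a fixed delay, the complexity is of order $(d+1)\sqrt\kappa\log(1/\epsilon)$ [4]. A non-idling method nearly attains this order [5], and delayed methods can be synthesized numerically [6], [7]. For finite sums without delay, a cyclic method can outperform gradient descent [8], and the deterministic complexity is known up to constants [9]. Cyclic asynchronous schedules with heterogeneous data are analyzed in [10].

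However, bounds with unspecified constants cannot settle our question. Every choice of $d$ and $H$ turns out to have complexity of order $G\sqrt\kappa\log(1/\epsilon)$, so the exact rate is needed. To our knowledge, it has not been determined for heterogeneous losses with positive staleness.

The contributions are as follows.

- We give an algorithm in which the server replaces missing reports by worst-case predictions.
- We prove a lower bound with the same exponent. This determines the minimax rate for all $G$, $1\le d\le G-1$, $H$ and $\kappa$.
- We obtain the optimal intentional delay and number of local steps. For large $G$ and $\kappa$, the cost of small $d/G$ is linear with one or two local steps and quadratic with three.

Section II gives the model and Section III the algorithm. Section IV determines the rate. Section V optimizes the intentional delay, Section VI evaluates an example, and Section VII concludes.

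## II. System Model

A server and $N=GS$ devices seek the minimizer $\mathbf w^*$ of $f=\frac1N\sum_n f_n$ on $\mathbb R^D$. The devices form $G$ groups of size $S$. Group $k \bmod G$, denoted by $\mathcal S_k$, transmits in round $k=0,1,\dots$, and the server then broadcasts. As in [1], a round lasts $r(S+1)$ slots. A *frame* consists of $G$ rounds.

Fix a staleness $1\le d\le G-1$ and put $m=d+1$. A device in $\mathcal S_k$ listens to the broadcast that ends round $k-m$. It then evaluates $(f_n,\nabla f_n)$ at up to $H$ successive points and reports in round $k$.

A *protocol* is any measurable, possibly randomized, rule for choosing these points. A point used for round $k$ may depend on all evaluations of rounds up to $k-m$, and on the device's own earlier evaluations. After round $K-1$, the server outputs an arbitrary function $\hat{\mathbf w}$ of all reports. Message sizes are not restricted, although our algorithm needs only one or two vectors per message.

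## III. Asynchronous Federated Learning With Worst-Case Prediction

Let the losses be $\mu$-strongly convex and $L$-smooth, and put
$$\kappa=L/\mu,\qquad \lambda=\kappa-1,\qquad F_n=f_n/\mu-\tfrac12\|\cdot\|^2 .$$
Each $F_n$ is convex and $\lambda$-smooth. The vectors $\mathbf g_n^*=\nabla F_n(\mathbf w^*)$ have mean $-\mathbf w^*$, so it suffices to estimate them. Fix a target exponent $\gamma>0$, and write $\rho=e^{-\gamma}$ and $a=\rho^G$.

A *local rule* with $h$ steps consists of weights $\theta_1,\dots,\theta_h>0$ with sum $1-a^2$ and a lower triangular matrix $\Lambda$ such that
$$0\le\Lambda_{jj}-\theta_j\le\Lambda_{j-1,j-1},\qquad \Lambda_{00}:=a^2\Lambda_{hh}. \tag{1}$$
Given instructions $\mathbf b_1,\dots,\mathbf b_h$, device $n$ computes, for $j=1,\dots,h$,
$$\mathbf x_j=\frac{(\Lambda_{jj}-\theta_j)\mathbf p_{j-1}+\mathbf b_j-\sum_{l<j}\Lambda_{jl}\mathbf g_l}{\lambda\Lambda_{jj}},\qquad \mathbf g_j=\nabla F_n(\mathbf x_j),\qquad \mathbf p_j=\lambda\mathbf x_j-\mathbf g_j . \tag{2}$$
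Here $\mathbf p_0$ is the device's $\mathbf p_h$ from the previous frame, or $0$ in the first frame.

The server scores a guess $\mathbf y=(\mathbf y_n)$ of $(\mathbf g_n^*)$, with mean $\bar{\mathbf y}$, by
$$\begin{aligned}\Psi_k={}&-\sum_{t=-G}^{-1}\rho^{-2t}\sum_{n\in\mathcal S_t}\langle \mathbf y_n,\mathbf y_n+\lambda\bar{\mathbf y}\rangle\\
&+\sum_{t=0}^{k}\rho^{-2t}\sum_{n\in\mathcal S_t}\sum_{j=1}^h\Big\langle \mathbf g_j^{n,t}-\mathbf y_n,\ \mathbf b_j^{n,t}-\sum_{l\le j}\Lambda_{jl}\mathbf g_l^{n,t}+\theta_j(\mathbf y_n+\lambda\bar{\mathbf y})\Big\rangle .\end{aligned} \tag{3}$$
Superscripts indicate the device and round. Gradients that have not yet arrived are treated as variables.

> **Algorithm 1.** For $k=0,1,\dots$:
>
> 1. At the end of round $k-m$, or initially if $k<m$, the server maximizes $\Psi_{k-1}$ over $\mathbf y$ and the gradients of rounds $\max(0,k-d),\dots,k-1$. Let $\hat{\mathbf y}$ be the maximizing guess, and set $\mathbf w_k=-\frac1N\sum_n\hat{\mathbf y}_n$.
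> 2. For $n\in\mathcal S_k$, it sets $\mathbf b_j^{n,k}=\big(\sum_l\Lambda_{jl}\big)\hat{\mathbf y}_n-\theta_j(\hat{\mathbf y}_n-\lambda\mathbf w_k)$.
> 3. These devices run (2) and report in round $k$.

Acting on the maximizer of an accumulated quadratic score adapts the worst-case certainty equivalence principle of control theory [11].

Step 1 is a linear solve, and it uses a report only through $\sum_j\theta_j\mathbf g_j$ and $\sum_{j,l}\Lambda_{jl}\mathbf g_l$. Stationarity in $\mathbf y_n$ expresses $\hat{\mathbf y}_n$ as a vector known from the device's own past plus a vector common to its group. Hence two vectors per report and per broadcast suffice. One suffices if the row and column sums of $\Lambda$ are proportional to $\theta$, which holds for all our rules except the two-step rule (A.2).

## IV. Convergence Analysis

**Assumption 1.** Every $f_n$ is $\mu$-strongly convex and $L$-smooth, with $\kappa>1$.

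**Assumption 2.** $\|\mathbf w^*\|+\max_n\|\nabla f_n(\mathbf w^*)\|/\mu\le R$.

Assumption 2 only fixes the scale. The minimax error is
$$\mathcal E_K=\sup_D\ \inf_{\text{protocols}}\ \sup_{(f_n)}\ \mathbb E\|\hat{\mathbf w}-\mathbf w^*\|,$$
where the losses range over those satisfying both assumptions.

Write
$$[j]=\frac{\sinh j\gamma}{\sinh\gamma},\qquad P=\sqrt{[m]-m},\qquad M=\sqrt{[m]+m},\qquad Z=[G-m]-(G-m).$$
Define
$$W_H=\begin{cases}\dfrac{2(1+a)^2}{2+a}P^2+\dfrac{2(1-a)^2}{2-a}M^2, & H=1,\\[2mm]
2aP^2+\dfrac{2\big(P+(1-a)M\big)^2}{4-a}, & H=2\text{ and }(3-a)P\le(1-a)M,\\[2mm]
\tfrac12\big((1+a)P+(1-a)M\big)^2, & \text{otherwise},\end{cases} \tag{4}$$
and
$$\Phi_H(\gamma)=\frac1G\Big(Z+\frac{W_H}{2a}\Big). \tag{5}$$

A local rule enters the analysis through the following quadratic form in scalars $y,g_1,\dots,g_h$:
$$Q(y,g)=y\psi+\sum_{l\le j}\Lambda_{jl}(g_j-y)g_l,\qquad \psi=y-\sum_j\theta_jg_j .$$

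**Lemma 1.** There are a local rule with $h\le\min(H,3)$ and constants $C_\pm>0$ such that $Q$ is positive definite and
$$Q\ge\frac{(\psi+ay)^2}{2C_+}+\frac{(\psi-ay)^2}{2C_-},\qquad C_+P^2+C_-M^2=W_H. \tag{6}$$

*Proof.* See Appendix A.

We use this rule in Algorithm 1. The constants $c_0,c_1,c_2$ below are positive and independent of $k$, $K$, $D$, $R$ and the losses.

**Lemma 2.** Suppose $\Phi_H(\gamma)<2/\lambda$, and let $k\ge-1$. As a function of $\mathbf y$ and the gradients of rounds $\max(0,k-d),\dots,k$, the score $\Psi_k$ is strictly concave. Its quadratic part is at most $-c_0\rho^{-2k}\sum_n\|\mathbf y_n\|^2$.

*Proof.* See Appendix B.

**Lemma 3.** If $\Phi_H(\gamma)<2/\lambda$, then Algorithm 1 satisfies $\|\mathbf w_K-\mathbf w^*\|\le c_1Re^{-\gamma K}$ for all $K$.

*Proof.* See Appendix C.

The condition in Lemma 3 is sharp for all protocols.

**Lemma 4.** If $\Phi_H(\gamma)>2/\lambda$, then $\mathcal E_K\ge c_2Re^{-\gamma K}$ for all $K$.

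*Proof.* See Appendix D.

**Theorem 1.** Let $1\le d\le G-1$, $H\ge1$, $S\ge1$ and $\kappa>1$. The equation
$$\Phi_H(\gamma)=\frac2{\kappa-1}$$
has a unique root $\gamma^*>0$, and
$$\lim_{K\to\infty}\mathcal E_K^{1/K}=e^{-\gamma^*}.$$
As $\kappa\to\infty$, we have $1/\gamma^*=T\sqrt\kappa\,\big(1+O(\kappa^{-1/2})\big)$ uniformly in $G$, $d$, $H$ and $S$, where
$$T^2=\frac{G^2-1}{12}+\frac{m^2}4+\frac{m\sigma}2+\frac m{12G}\big((5-2H)G-\sigma\big)_+^2,\qquad \sigma=\sqrt{\frac{m^2-1}3}. \tag{7}$$

*Proof.* See Appendix E.

Thus reducing the error by a factor $e$ takes about $T\sqrt\kappa$ rounds. The last term of (7) is the only one that local computation can remove.

## V. Optimal Intentional Delay

Suppose one gradient takes a fraction $x\in(0,1)$ of a frame. Then $H$ steps keep the channel busy exactly when $\lceil HxG\rceil\le d\le G-1$. Call such pairs $(H,d)$ feasible, and assume that one exists.

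**Proposition 1.**

(i) Some optimal feasible pair has $H\le3$ and intentional delay $\alpha=G-1-\lceil HxG\rceil$.

(ii) Let $G,\kappa\to\infty$ with $x$ fixed. The best choice is
$$H=3\ \text{ for }x<x_1,\qquad H=2\ \text{ for }x_1<x<x_2,\qquad H=1\ \text{ for }x>x_2,$$
where $x_1\approx0.054$ and $x_2\approx0.367$.

(iii) In the same limit, compare one step after the longest feasible wait with $\alpha=0$ and any $H\ge3$, granting the latter its computation for free. Waiting is faster by a factor bounded away from one exactly when
$$x<(36+6\sqrt3)^{1/3}-3\approx0.593 .$$
The factor tends to $1+\sqrt3$ as $x\to0$.

*Proof.* A protocol may ignore fresh information, so $\gamma^*$ is nonincreasing in $d$. By (4), it is the same for all $H\ge3$. This proves (i).

Substituting $m/G\to Hx$ in (7) gives $T/G\to t_H$, where
$$t_1^2=\tfrac1{12}+\tfrac34x+\tfrac14x^2+\tfrac1{36}x^3,$$
$$t_2^2=\tfrac1{12}+\tfrac16x+\big(1+\tfrac4{3\sqrt3}\big)x^2+\tfrac29x^3\qquad(x<\tfrac12),$$
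$$t_3^2=\tfrac1{12}+\big(\tfrac94+\tfrac{3\sqrt3}2\big)x^2\qquad(x<\tfrac13).$$
The quadratics $(t_3^2-t_2^2)/x$ and $(t_2^2-t_1^2)/x$ increase on $(0,1)$. Their roots there are $x_1$ and $x_2$, which proves (ii).

For $m=G$ and $H\ge3$, (7) gives $T=(G+\sigma)/2$, so $T/G\to(1+\sqrt3)/\sqrt{12}$. Comparison with $t_1^2=((3+x)^3-24)/36$ proves (iii). ∎

The value $t_2$ assumes that a message can carry two vectors. If it can carry only one, then $t_1$, $t_3$ and part (iii) are unchanged, and $t_2$ remains a lower bound on the time.

## VI. Numerical Evaluation

The table evaluates (7) for the MNIST timing of [1]: $N=100$, $S=10$, $r=1$ and ten slots per gradient. These are worst-case values under our assumptions, not training experiments. The last column is the number of slots needed to reduce the error by a factor $e$, divided by $\sqrt\kappa$.

| Local steps $H$ | Intentional delay $\alpha$ | Staleness $d$ | $r(S+1)T$ |
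|---|---|---|---|
| 1 | 0 | 9 | 115.9 |
| any $H\ge3$ | 0 | 9 | 86.6 |
| 5 | 4 | 5 | 57.7 |
| 3 | 6 | 3 | 45.0 |
| 2 | 7 | 2 | **42.2** |
| 1 | 8 | 1 | 54.2 |

The best schedule idles for seven of the nine available rounds. It is about twice as fast as the best protocol that never waits.

## VII. Conclusion

We have determined the minimax rate of asynchronous FL over a TDMA channel as a function of staleness and local computation. Unless computation fills most of a frame, an intentional delay gives a gain in large, ill-conditioned systems that no amount of local training can replace.

The result concerns exact gradients, strongly convex losses and unrestricted dimension. For devices that listen several times per frame, the $H=3$ rate at the staleness of their last reception remains an upper limit on the speed. Their exact optimum is left open.

## Appendix A: Proof of Lemma 1

For $B>1$, put
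$$\nu_B=(1-a^2)\frac{B+a}{B-a},\qquad C_\pm=\frac{(1\pm a)(B-a)}{B\mp1}.$$
If $\psi=y-(1-a^2)g$, then $\psi\pm ay=(1\pm a)\big(y-(1\mp a)g\big)$. Comparing coefficients gives
$$y\psi+\nu_B(g-y)g=\frac{(\psi+ay)^2}{2C_+}+\frac{(\psi-ay)^2}{2C_-}, \tag{A.1}$$
which is positive definite in $(y,g)$.

**First case of (4).** Take $h=1$, $\theta_1=1-a^2$ and $\Lambda_{11}=1$, so that (1) holds. Apply (A.1) with $B=(2-a^2)/a$. Then $\nu_B=1$ and $C_\pm=2(1\pm a)^2/(2\pm a)$.

**Second case.** Let $\delta=(4-a)P/(P+(1-a)M)$, which lies in $(0,1]$ in this case. Take
$$\theta=\big(a(1-a),\,1-a\big),\qquad \Lambda=\begin{pmatrix}a&0\\a(1-\delta)&1\end{pmatrix}. \tag{A.2}$$
Condition (1) holds. Make the invertible change of variables
$$\eta=y-g_2+ag_1,\qquad \xi=y-g_2-ag_1,\qquad \zeta=g_2-g_1+\eta/2 .$$
Expansion gives
$$Q=a\zeta^2+\tfrac\delta4\eta^2+\tfrac{4-a-\delta}4\xi^2,\qquad \psi+ay=2a\zeta+\eta,\qquad \psi-ay=(1-a)\xi .$$
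By Cauchy–Schwarz, (6) holds with
$$C_+=2a+\frac2\delta,\qquad C_-=\frac{2(1-a)^2}{4-a-\delta}.$$
Equality holds when $\zeta=\delta\eta/2$.

**Third case.** Let $\beta=(M+P)/(M-P)>1$. With $B=\beta$, the constants in (A.1) satisfy
$$C_+P^2+C_-M^2=\tfrac12\big((1+a)P+(1-a)M\big)^2 .$$
We construct a rule whose form dominates (A.1).

Put $b=a/\beta<a$ and $\varrho=2b/(1+b)$. We take $\theta=(1-a^2)\pi$ for a probability vector $\pi$, and $\Lambda=\nu_\beta\tilde\Lambda$. Condition (1) becomes
$$0\le\tilde\Lambda_{jj}-(1-\varrho)\pi_j\le\tilde\Lambda_{j-1,j-1},\qquad \tilde\Lambda_{00}=a^2\tilde\Lambda_{hh}. \tag{A.3}$$

If $H=2$, the case condition gives $\beta>2-a$, so $\varrho<a$. Take $\pi=(a,1)/(1+a)$ and $\tilde\Lambda=\operatorname{diag}\pi$, which satisfy (A.3). Then $Q$ equals (A.1) at $g=\sum_j\pi_jg_j$, plus $\nu_\beta\pi_1\pi_2(g_1-g_2)^2$.

If $H\ge3$, take
$$\pi=\frac{\big(b(1+b),\ b(3+b),\ 2\big)}{2(1+b)^2},\qquad z=\frac{b(b^2+4b-1)}{2(1+b)^3},\qquad \tilde\Lambda=\begin{pmatrix}\pi_1&0&0\\ z&\pi_2-z&0\\-z&z&\pi_3\end{pmatrix}.$$
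The middle expressions in (A.3) are $b^2\pi_3$, $\pi_1$ and $\varrho\pi_3=\pi_2-z$, so (A.3) holds. Let $\Delta_j=g_j-g_2$. Then $Q$ equals (A.1) at $g=\sum_j\pi_jg_j$, plus $\nu_\beta$ times
$$\frac{b(2+b)}{4(1+b)^2}\Delta_1^2-\frac{b(b^2+4b+1)}{2(1+b)^3}\Delta_1\Delta_3+\frac{b(2+b)}{(1+b)^4}\Delta_3^2 .$$
This is positive definite because $b^2+4b+1<2(2+b)$ for $0<b<1$. ∎

## Appendix B: Proof of Lemma 2

For integers $t$, put $\mathsf e_t=\rho^{t-(m-1)/2}$ and $\mathsf e'_t=1/\mathsf e_t$. On $0\le t<m$, define $\mathsf s=(\mathsf e-\mathsf e')/2$ and $\mathsf c=(\mathsf e+\mathsf e')/2$. Summing geometric series gives
$$\langle\mathsf s,\mathsf c\rangle=0,\qquad 2\|\mathsf s\|^2=P^2,\qquad 2\|\mathsf c\|^2=M^2. \tag{B.1}$$

The quadratic part of $\Psi_k$ separates over coordinates, so we may assume $D=1$. It also suffices to treat $m$ rounds with variable gradients, since fewer such rounds give a restriction of the same form.

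Relabel the last $G$ rounds as $t=m-G,\dots,m-1$, which extracts a factor $\rho^{-2(k-d)}$. Each device $n$ belongs to exactly one of these rounds, $t=t(n)$. Since $\sum_j\theta_j=1-a^2$, the total coefficient of $-y_n(y_n+\lambda\bar y)$ in (3) telescopes to $\rho^{-2t}$. Multiply the variables of device $n$ by $\rho^{-t}$. The negative of the quadratic part is then
$$\mathcal H=\mathcal H_0+\frac\lambda{aN}\Big(\sum_na\mathsf e_ty_n\Big)\Big(\sum_n\mathsf e'_t\psi_n\Big),\qquad \mathcal H_0=\sum_nQ(y_n,g^n),$$
where $g^n=0$ if $t(n)<0$.

The product of the two sums is at least $-X^2/4$, where $X=\sum_n(a\mathsf e_ty_n-\mathsf e'_t\psi_n)$. We bound $X$ in two parts.

- For $t<0$, we have $\psi_n=y_n$ and $Q=y_n^2$. Moreover, $\sum_{t=m-G}^{-1}(a\mathsf e_t-\mathsf e'_t)^2=2aZ$.
- For $t\ge0$, the summand equals $\mathsf s_t(\psi_n+ay_n)-\mathsf c_t(\psi_n-ay_n)$.

Cauchy–Schwarz, (6) and (B.1) now give
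$$X^2\le S(2aZ+W_H)\mathcal H_0=2aN\Phi_H\mathcal H_0 .$$
Therefore $\mathcal H\ge(1-\lambda\Phi_H/2)\mathcal H_0$. Since $Q$ is positive definite, both claims follow. ∎

## Appendix C: Proof of Lemma 3

**The maximal score does not increase.** Let $J_k$ be the maximum in Step 1. It exists by Lemma 2, and $J_0=0$. Extend the maximizer by setting $\mathbf g_j^{n,k}=\hat{\mathbf y}_n$. By Step 2, both factors of every round-$k$ inner product in (3) vanish at this point. The point is therefore stationary for $\Psi_k$, with value $J_k$, and by Lemma 2 it is a maximizer. Fixing the newly received gradients cannot raise the maximum. Hence $J_{k+1}\le J_k\le0$.

**The score of the truth is bounded below.** We use the weighted telescoping argument of [12]. Fix a device $n$. For a point $\mathbf x$, put $\mathbf g=\nabla F_n(\mathbf x)$, $\mathbf p=\lambda\mathbf x-\mathbf g$ and
$$\varphi=\lambda\big(F_n(\mathbf x)-F_n(\mathbf w^*)-\langle\mathbf g_n^*,\mathbf x-\mathbf w^*\rangle\big)-\tfrac12\|\mathbf g-\mathbf g_n^*\|^2 .$$
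Convex $\lambda$-smooth functions satisfy [13, Theorem 2.1.5]
$$F_n(\mathbf x')\ge F_n(\mathbf x)+\langle\mathbf g,\mathbf x'-\mathbf x\rangle+\tfrac1{2\lambda}\|\mathbf g'-\mathbf g\|^2 .$$
Equivalently, $\varphi'\ge\varphi+\langle\mathbf g-\mathbf g_n^*,\mathbf p'-\mathbf p\rangle$. Taking either point to be $\mathbf w^*$ gives
$$0\le\varphi\le\langle\mathbf g-\mathbf g_n^*,\mathbf p-\mathbf p^*\rangle,\qquad \mathbf p^*=\lambda\mathbf w^*-\mathbf g_n^* .$$

Evaluate (3) at $\mathbf y_n=\mathbf g_n^*$ and the actual gradients. By (2) and (1), the $j$th inner product is
$$\big\langle\mathbf g_j-\mathbf g_n^*,\ \theta_j(\mathbf p_j-\mathbf p^*)+(\Lambda_{jj}-\theta_j)(\mathbf p_j-\mathbf p_{j-1})\big\rangle\ \ge\ \Lambda_{jj}\varphi_j-\Lambda_{j-1,j-1}\varphi_{j-1}.$$
For a device's very first step, the last term is replaced by $O(R^2)$. Indeed, the vectors of the first frame arise from finitely many linear operations and evaluations of maps with $\|\nabla F_n(\mathbf x)\|\le\lambda\|\mathbf x\|+\kappa R$.

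Since $\rho^{-2t}\Lambda_{00}=\rho^{-2(t-G)}\Lambda_{hh}$, the weighted sum telescopes. The score of the truth is thus at least $-O(R^2)$, uniformly in time.

Expanding $\Psi_{K-1}$ around its maximizer and applying Lemma 2 yields
$$\rho^{-2K}\sum_n\|\hat{\mathbf y}_n-\mathbf g_n^*\|^2=O(R^2).$$
Averaging over $n$ finishes the proof. ∎

## Appendix D: Proof of Lemma 4

The hard losses are smoothed maxima of affine functions, as in [3]. They are hidden by a random rotation, as in [9], and a radial term handles distant queries, as in [14]. Write $\Phi=\Phi_H(\gamma)$.

### 1) A pattern for one frame

In the first two cases of (4), use the rule and constants of Appendix A. In the third case, use (A.1) itself, with $h=1$, $\theta_1=1-a^2$ and $\Lambda_{11}=\nu_\beta$. Condition (1) is not needed here.

We define vectors $y,g_1,\dots,g_h\in\mathbb R^G$, indexed by $0\le q<G$.

- For $q\ge m$, set $g_j=y=\mathsf e-a\mathsf e'$. Then $\psi=a^2y$ and $Q=a^2y^2$.
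- For $q<m$, set $y=C_+\mathsf s+C_-\mathsf c$. Choose the $g_j$ so that $\psi=a(C_+\mathsf s-C_-\mathsf c)$ and equality holds in (6).

We have $\sum_{q=m}^{G-1}\mathsf e_q^2=a[G-m]$ and $\sum_{q=m}^{G-1}\mathsf e_q'^2=[G-m]/a$. Together with (B.1), this gives
$$\langle\mathsf e,y\rangle=aG\Phi,\qquad \langle\mathsf e',\psi\rangle=-a^2G\Phi,\qquad \sum_qQ=2a^3G\Phi. \tag{D.1}$$

Put $u_j=g_j-y$, which is supported on $q<m$. Also put $\omega_j=\langle u_j,g_j\rangle$, $Y=y+2a\mathsf e'$ and
$$O_j=\langle u_j,Y\rangle-\frac{a^2}{1-a^2}\langle y,Y\rangle,\qquad O_{h+1}=a^2O_1 .$$
By (D.1),
$$\sum_j\theta_jO_j=-\langle\psi,Y\rangle=\sum_{l\le j}\Lambda_{jl}\langle u_j,g_l\rangle. \tag{D.2}$$
We claim that
$$\langle u_j,g_l\rangle=0\quad(l<j),\qquad O_j-O_{j+1}=\omega_j\ge0, \tag{D.3}$$
and that $\omega_1=0$ in the third case.

Suppose $h=1$. On $q<m$,
$$g_1=(B-a)\Big(\frac{\mathsf c}{B+1}+\frac{\mathsf s}{B-1}\Big),\qquad u_1=a(B-a)\Big(\frac{\mathsf c}{B+1}-\frac{\mathsf s}{B-1}\Big).$$
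Since $\|\mathsf s\|/\|\mathsf c\|=(\beta-1)/(\beta+1)$, the number $\omega_1$ has the sign of $B-\beta$. It therefore vanishes in the third case. In the first case, $\beta+1/\beta=2[m]/m\le2\cosh m\gamma$ gives $\beta\le1/a<B$, and $\Lambda_{11}=1$. In both cases (D.2) yields (D.3).

Suppose $h=2$. On $q<m$, the variables of Appendix A are
$$\eta=\frac{4a}\delta\,\mathsf s,\qquad \xi=-\frac{4a(1-a)}{4-a-\delta}\,\mathsf c,\qquad \zeta=\frac\delta2\,\eta .$$
The vectors $\eta$ and $\xi$ are orthogonal, and the choice of $\delta$ makes their norms equal. On the same coordinates,
$$u_2=-\frac{\eta+\xi}2,\qquad g_1=\frac{\eta-\xi}{2a},\qquad g_1-g_2=\frac{1-\delta}2\,\eta,\qquad Y\in\frac\eta{2a}+\mathbb R\mathsf c .$$
It follows that
$$\langle u_2,g_1\rangle=0,\qquad a\omega_1=\omega_2=\tfrac{1-\delta}4\|\eta\|^2\ge0,\qquad O_1-O_2=\omega_1 .$$
Equation (D.2) reads $a(O_1-O_2)+(O_2-O_3)=a\omega_1+\omega_2$, which gives the remaining identity.

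Summing (D.3) shows that $O_1\ge0$, and hence that every $O_j\ge0$.

### 2) Repeating the pattern

Work with square-summable sequences indexed by $t>-G$. Let $V_k$ be the subspace supported on $t\le k$. For group $i$, define $\mathbf g_i^*$ by
$$\mathbf g_i^*(k-q)=\rho^ky_q\qquad(k\equiv i \bmod G,\ \ 0\le q<G).$$
Let $\mathbf r(t)=a\rho^{t+(m-1)/2}$. By (D.1),
$$\mathbf x^*:=-\frac1G\sum_i\mathbf g_i^*=-\Phi\,\mathbf r .$$

For $k\ge0$ with $k\equiv i$, define $\mathbf g_{kj}\in V_k$ as follows. It agrees with $\mathbf g_i^*$ on $t\le k-m$, and it equals $\rho^k(g_j)_q$ at $t=k-q$ for $0\le q<m$. Put
$$\mathbf u_{kj}=\mathbf g_{kj}-\mathbf g_i^*\quad(j\le h),\qquad V_{k,j}=V_{k-m}+\operatorname{span}\{\mathbf g_{kl}:l<j\}\quad(j\le h+1).$$
By (D.3) and a geometric sum,
$$\mathbf u_{kj}\perp V_{k,j},\qquad \langle\mathbf u_{kj},\mathbf g_{kj}\rangle=\rho^{2k}\omega_j,\qquad \langle\mathbf u_{kj},\mathbf g_i^*+2\mathbf r\rangle=\rho^{2k}O_j. \tag{D.4}$$
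Consequently,
$$2\langle\mathbf u_{kj},\mathbf r\rangle=\rho^{2k}O_{j+1}+\|\mathbf u_{kj}\|^2\ge\rho^{2k}a^2\|y\|^2>0 .$$
Since $\lambda\Phi>2$, there is an $\varepsilon>0$ for which $o_j=O_j+\varepsilon a^{2(j-1)/h}$ satisfies
$$\rho^{2k}o_j\le\langle\mathbf u_{kj},\mathbf g_i^*-\lambda\mathbf x^*\rangle,\qquad o_j-o_{j+1}>\omega_j,\qquad o_{h+1}=a^2o_1. \tag{D.5}$$

### 3) The losses

Give group $i$ the affine pieces
$$\ell_{kj}(\mathbf z)=\langle\mathbf g_{kj},\mathbf z\rangle+\rho^{2k}o_j/\lambda\qquad(0\le k<K,\ k\equiv i,\ j\le h),$$
ordered lexicographically and followed by $\ell_*(\mathbf z)=\langle\mathbf g_i^*,\mathbf z\rangle$. The intercepts decrease along this order. By (D.5), $\ell_*$ is maximal at $\mathbf z_i^*=\mathbf x^*-\mathbf g_i^*/\lambda$.

Let $\mathcal W$ be the finite-dimensional span of $V_{K-1}$ and the $\mathbf g_i^*$. Let $\mathbf U:\mathcal W\to\mathbb R^D$ be a uniformly random linear isometry. Choose $A$ larger than the norm of every slope, and choose $A'>3A\max_i\|\mathbf z_i^*\|$. For every device $n$ in group $i$, set
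$$\chi_i(\mathbf z)=\max\Big\{\max_\ell\ell(\mathbf U^{\mathsf T}\mathbf z),\ 2A\|\mathbf z\|-A'\Big\},\qquad F_n(\mathbf x)=\min_{\mathbf z}\Big\{\chi_i(\mathbf z)+\frac\lambda2\|\mathbf x-\mathbf z\|^2\Big\}.$$

This Moreau envelope is convex and $\lambda$-smooth. Since $\mathbf U\mathbf g_i^*\in\partial\chi_i(\mathbf U\mathbf z_i^*)$, we have $\nabla F_n(\mathbf U\mathbf x^*)=\mathbf U\mathbf g_i^*$. Thus the losses $f_n=\mu(F_n+\frac12\|\cdot\|^2)$ satisfy Assumption 1, and $\mathbf w^*=\mathbf U\mathbf x^*$. Assumption 2 holds with a radius independent of $K$ and $D$. The rescaling $f_n\mapsto s^2f_n(\cdot/s)$ makes that radius equal to $R$.

### 4) No protocol finds a piece early

Consider an *ideal run*, in which local step $j'$ of round $k$ is answered after deleting all affine pieces later than $\ell_{kj}$, where $j=\min(j',h)$. Put $V=V_{k,\min(j',h+1)}$. By induction, the query $\mathbf x$ depends only on the protocol's randomness and on $\mathbf U|_V$.

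Let $\mathbf z$ be the minimizer in the truncated envelope. If no deleted piece exceeds the truncated maximum at $\mathbf z$, then $\mathbf z$ also minimizes the true envelope. The ideal value and gradient are then the true ones.

Fix a deleted piece $\ell'$ with slope $\mathbf g'$, and let $\mathbf v=\mathbf g'-\mathbf g_{kj}$. Because $m\le G$, all slopes earlier than $\mathbf g_{kj}$ lie in $V_{k,j}$, and $\mathbf g'-\mathbf g_i^*\perp V_{k,j+1}$. By (D.4),
$$\mathbf v\perp V_{k,j},\qquad \langle\mathbf v,\mathbf g_{kj}\rangle=-\rho^{2k}\omega_j .$$
The situation $j'>h$ occurs only in the third case, where $\omega_1=0$. Hence $\mathbf v\perp V$ in every case.

The radial term is inactive at the origin. The optimality condition for $\mathbf z$ therefore gives $\|\mathbf x-\mathbf z\|\le2A/\lambda$ and
$$\mathbf z=\tau(\mathbf x-\mathbf U\tilde{\mathbf g}/\lambda),\qquad 0<\tau\le1,$$
where $\tilde{\mathbf g}$ is a nonnegative combination of retained slopes with total weight at most one. It follows that
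$$\ell'(\mathbf U^{\mathsf T}\mathbf z)-\ell_{kj}(\mathbf U^{\mathsf T}\mathbf z)\le|\langle\mathbf U\mathbf v,\mathbf x\rangle|-\rho^{2k}(o_j-o_{j+1}-\omega_j)/\lambda. \tag{D.6}$$

Outside a ball whose radius does not depend on $D$, the radial term dominates every affine piece. So only queries of bounded norm can cause a discrepancy. Conditional on the protocol's randomness and on $\mathbf U|_V$, the vector $\mathbf U\mathbf v$ is uniform on a sphere in a subspace of dimension at least $D-\dim\mathcal W$. For bounded queries, $\langle\mathbf U\mathbf v,\mathbf x\rangle$ thus has conditional second moment $O(1/D)$.

The margin in (D.6) is positive by (D.5), and the number of query–piece pairs does not depend on $D$. For large $D$, Chebyshev's inequality and a union bound show that the true and ideal runs agree with probability at least $3/4$.

The ideal output depends on $\mathbf U$ only through $\mathbf U|_{V_{K-1}}$. Let $\mathbf x^\perp$ be the component of $\mathbf x^*$ orthogonal to $V_{K-1}$. The conditional law of $\mathbf U\mathbf x^\perp$ is symmetric. With probability at least $1/2$, the ideal error is therefore at least $\|\mathbf x^\perp\|\ge\Phi\,\mathbf r(K)$.

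The true expected error is thus at least $\Phi\,\mathbf r(K)/4$ on average over $\mathbf U$, and hence for some fixed $\mathbf U$. This is a constant multiple of $\rho^K$. ∎

## Appendix E: Proof of Theorem 1

Since $[j]=\sum_{q=0}^{j-1}\cosh((j-1-2q)\gamma)$, we have $[j]-j\ge j(j^2-1)\gamma^2/6$. In every case of (4), $W_H\ge(1-a)^2m\ge amG^2\gamma^2$. Hence
$$\Phi_H(\gamma)\ge\frac{\gamma^2}{6G}\big((G-m)^3-(G-m)+3mG^2\big)\ge\frac{G^2\gamma^2}6. \tag{E.1}$$
The function $\Phi_H$ is continuous, because the two expressions for $W_2$ both equal $8P^2$ where the cases meet. It tends to $0$ as $\gamma\to0$ and to infinity as $\gamma\to\infty$.

Suppose $\gamma_1<\gamma_2$ and $\Phi_H(\gamma_1)>\Phi_H(\gamma_2)$. Choosing $2/\lambda$ strictly between these values makes Lemmas 3 and 4 contradict each other for large $K$. So $\Phi_H$ is nondecreasing. Each expression in (4) yields a nonconstant real-analytic function on $(0,\infty)$, so $\Phi_H$ is constant on no interval.

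The root $\gamma^*$ is therefore unique. Lemma 3 applies to every $\gamma<\gamma^*$, and Lemma 4 applies to every $\gamma>\gamma^*$. This proves the limit.

By (E.1), $G\gamma^*\le\sqrt{12/(\kappa-1)}$. Up to factors $1+O(G\gamma)$ with absolute constants,
$$a\simeq1,\qquad P\simeq\sigma\gamma\sqrt{m/2},\qquad (1-a)M\simeq2G\gamma\sqrt{m/2},\qquad Z\simeq\tfrac16(G-m)\big((G-m)^2-1\big)\gamma^2 .$$
Since $\sigma\le G/\sqrt3$, the second case of (4) applies to $H=2$ once $\kappa$ exceeds an absolute constant. All terms in (4) and (5) are nonnegative, so relative errors are preserved. In all three cases,
$$W_H\simeq m\gamma^2\Big((G+\sigma)^2+\tfrac13\big((5-2H)G-\sigma\big)_+^2\Big).$$
Substitution in (5) gives $\Phi_H=2\gamma^2T^2(1+O(G\gamma))$. Equating this to $2/(\kappa-1)$ completes the proof. ∎
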